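# Few Factors Do Not Make a Narrow Code: Lower Bounds for Linear Target-Embedding Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Target-embedding autoencoders rest on the prior that high-dimensional targets are driven by a few factors, and their known stability guarantee concerns linear encoders and decoders. We ask how well a linear autoencoder with thresholded outputs can reconstruct $q$ binary labels when this prior holds exactly. Let the labels be signs of random linear forms in $d\ge 4+\log q$ Gaussian factors. With probability at least $0.9$ over the forms, the best per-label error is $\sqrt{d/q}$, up to polylogarithmic factors, at *every* latent width from $d$ to order $q/\log^{3/2}q$. Direct prediction makes no error at width $d$. We also prove an area law. For fixed $k\ge2$, exact reconstruction of the masks of all balls in a $k$-dimensional grid of side $n$ takes width $n^{k-1}$, up to one logarithmic factor, although a ball has only $k+1$ parameters. The lower bounds hold for all weights and biases, however trained.

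## 1 Introduction

When a supervised problem has many outputs, it is natural to compress them before predicting them. Jarrett & van der Schaar (2020) formalize this idea as the target-embedding autoencoder (TEA), in which a prediction task and a target-reconstruction task share one decoder. For linear TEAs they bound the instability of the decoder by a multiple of $M/N$. Here $N$ is the sample size, and $M$ is the number of targets needed to span the latent codes. Their motivating prior is that a few predictable factors drive the targets, and their negative example is one where this prior is false.

One might hope to improve the guarantee so that the latent width, and with it $M$, is governed by the number of factors at no cost in reconstruction. For real targets that are linear in the factors, this is immediate. But many of the motivating targets are binary, including tags, segmentation masks and the diagnoses in their linear experiments. We show that for binary targets the improvement is impossible, even when the factors are observed and there is no noise.

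We make three contributions. First, we prove an *error floor* for Gaussian factor models in general position. For $d\ge4+\log q$ random factors, it shows that a simple autoencoder of width $d$ is optimal, up to polylogarithmic factors, among all linear autoencoders of width up to order $q/\log^{3/2}q$. Second, we determine the width needed to reconstruct masks of balls exactly, up to one logarithm. For discs in an image with $q$ pixels it is about $\sqrt q$, while prediction needs width four. Third, we show that for fixed $d\ge4$ factors, the worst-case width for exact reconstruction is $q^{1-\Theta(1/d)}$. The largest earlier separation we know between $d$ and this width is of order $d^2\log q$, for sparse targets (Garg et al., 2026).

## 2 Linear Autoencoders for Binary Targets

Let targets lie in $\{-1,1\}^q$. A linear TEA of width $r$ has a predictor $W_u$, an encoder $W_e\in\mathbb R^{r\times q}$, a shared decoder $\Theta\in\mathbb R^{q\times r}$ and a bias $b\in\mathbb R^q$. Given features $x$ and a target $y$, its two outputs are
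$$\hat y=\operatorname{sgn}(\Theta W_ux+b),\qquad \tilde y=\operatorname{sgn}(\Theta W_ey+b).$$
The autoencoder is described by the pair $(A,b)$, where $A=\Theta W_e$ is any matrix of rank at most $r$. This covers encoder biases, deep linear networks, and sigmoid outputs with label-specific thresholds. Label $i$ is *wrong* on $y$ if $y_i(Ay+b)_i\le0$. We impose no margin or norm constraint.

**Factor models.** Let $U\in\mathbb R^{q\times d}$ have nonzero rows $u_1,\dots,u_q$, and let
$$y=\operatorname{sgn}(Ux).$$
The features are the factors themselves, so the prior holds perfectly: $\Theta=U$, $W_u=I$, $b=0$ predicts every label at width $d$. We write $\mathcal S(U)$ for the set of targets that arise from vectors $Ux$ with no zero entry. In the *Gaussian factor model*, the rows have unit length and $x\sim\mathcal N(0,I_d)$.

**Masks of balls.** Index the labels by the $q=n^k$ points $p_j$ of $\{1,\dots,n\}^k$. The mask of a closed set has $y_j=1$ exactly when $p_j$ belongs to it. Let $\mathcal B_{n,k}$ contain the masks of all Euclidean balls, of any center $o\in\mathbb R^k$ and radius $R$. These targets come from a factor model with $d=k+2$, since
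$$R^2-\|p_j-o\|^2=\big\langle(2p_j,\,1,\,-\|p_j\|^2),\ (o,\,R^2-\|o\|^2,\,1)\big\rangle .$$

Throughout, logarithms are natural, and $c,C>0$ are absolute constants that may change between occurrences. Subscripts indicate dependence on a parameter.

## 3 Limits on Reconstruction

We consider average error first and exact reconstruction second.

**Definition 1 (Error Rate).** In the Gaussian factor model, the error rate of $(A,b)$ is $\frac1q\sum_i\Pr[y_i(Ay+b)_i\le0]$. Its infimum over autoencoders of width $r$ is denoted $\mathcal E_r(U)$.

**Definition 2 (Exact Width).** For $\mathcal S\subseteq\{-1,1\}^q$, let $w(\mathcal S)$ be the least width of an autoencoder that has no wrong label on any $y\in\mathcal S$.

The error floor uses two assumptions on the unit vectors $u_j$.

**Assumption 1 (General Position).** For some $\kappa\in(0,1]$, each row is at distance at least $\kappa$ from the span of any four other rows.

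**Assumption 2 (Spread).** $\sum_{i\ne j}\langle u_i,u_j\rangle^2\le 50q^2/d$.

**Remark 1.** Some nondegeneracy is needed. If $U$ repeats each of $d$ independent rows many times, then width $d$ reconstructs perfectly. Random rows satisfy both assumptions, as the proof of Corollary 1 shows.

**Theorem 1 (Error Floor).** *Let $5\le d\le q$, let Assumptions 1 and 2 hold, and put $L=\log(q/\kappa)$. Then*
$$\mathcal E_r(U)\ \ge\ \frac{c\,\kappa^4}{L^6}\sqrt{\frac dq}\qquad\text{for every } r\le \frac{c\,\kappa\,q}{L^{3/2}} .$$

*Proof.* Appendix A.

**Corollary 1 (Plateau).** *Let $5\le d\le q$, and let the rows of $U$ be independent and uniform on the unit sphere. With probability at least $0.9$, both of the following hold.*

1. *The width-$d$ TEA with $\Theta=U$, $W_e=U^\top$, $W_u=I$, $b=0$ predicts without error and reconstructs with error rate at most $C\sqrt{d/q}$.*
2. *Theorem 1 applies with $\kappa=q^{-7/(d-4)}$.*

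*In particular, if $d\ge4+\log q$, then*
$$\frac{c}{\log^6q}\sqrt{\frac dq}\ \le\ \mathcal E_r(U)\ \le\ C\sqrt{\frac dq}\qquad\text{for all } d\le r\le\frac{c\,q}{\log^{3/2}q}.$$

*Proof.* Appendix A.

Thus with $d$ of order $\log q$, widening the code from $\log q$ to nearly $q$ improves the error by at most a polylogarithmic factor. About $\sqrt q$ labels per example remain wrong on average.

We now turn to exact reconstruction, where a constant number of factors already forces polynomial width.

**Theorem 2 (Area Law).** *For $k\ge2$ and $n\ge2$,*
$$c\,k^{-3/2}\,n^{k-1}\ \le\ w(\mathcal B_{n,k})\ \le\ C_k\,n^{k-1}\log n .$$
*Moreover, for any autoencoder of width $r$, at most $Ck^{3/2}nr$ of the $n^k$ labels are correct on every mask in $\mathcal B_{n,k}$.*

*Proof.* Appendix B.

**Theorem 3 (General Factor Models).** *For $d\ge3$, $q\ge2$ and every $U$,*
$$w(\mathcal S(U))\le C_d\,q^{1-1/(d-1)}\log^3q .$$
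*For $d\ge4$ and $q=n^{d-2}$, some $U$ has $w(\mathcal S(U))\ge c_d\,q^{1-1/(d-2)}$.*

*Proof.* Appendix C.

**Remark 2.** The upper bounds give TEAs in which both tasks are solved exactly. It suffices to append $d$ latent coordinates, used only by the predictor, and to append $U$ to the decoder.

**Remark 3.** The lower bounds need both maps to be linear. An unrestricted encoder can return factors consistent with $y$, so width $d$ suffices. An unrestricted decoder can recover $y$ from the single number $\sum_j2^jy_j$.

**Corollary 2 (Consequences for TEAs).**

1. *Suppose the representative-vector assumption of Jarrett & van der Schaar (2020, their Assumption 1) holds with zero error and $M$ vectors. Then the lower bounds of Theorems 1 and 2 hold with $M$ in place of the width.*
2. *In the setting of Theorem 1, suppose the predictor $u$ minimizes $\mathbb E\|u(x)-W_ey\|^2$ over all measurable functions. Then the prediction $\operatorname{sgn}(\Theta u(x)+b)$ obeys the same error floor.*

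*Proof.* In the first case, all codes lie in the span of $M$ vectors. Composing $W_e$ with the projection onto that span changes no code and leaves rank at most $M$. In the second case, $y$ is a function of $x$, so $u(x)=W_ey$ almost surely. ∎

By the first part, exact reconstruction of discs forces $M\ge c\sqrt q$ in the factor $M/N$ of the stability bound. The second part concerns the two-stage and indirect variants of TEA, which regress the learned code. With an unrestricted predictor, they incur a bias that direct prediction avoids.

## 4 Related Work

The results connect three lines of work.

**Low-rank output layers.** When the code of each target may be chosen freely, the least width is essentially the sign-rank (Alon et al., 2016; Weller et al., 2025). For example, $s$-sparse label sets need width only $O(s)$ (Grivas et al., 2024). Sign-rank is at most $d$ for all our targets, so it cannot yield our bounds. Bounds on margins or on entrywise approximation do not yield them either, since we constrain only the signs of $Ay+b$.

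**Linear encoding with linear decoding.** The closest work is Garg et al. (2026). They show that $s$-sparse vectors can be encoded and decoded linearly at width $O(s^2\log q)$. They prove a nearly matching lower bound for $s$ small relative to $q$, which extends to binary features with thresholds. Like ours, their proof bounds interference between labels and then applies a rank inequality of the kind in Alon (2003). Their setting allows any $s$ labels to be switched on independently. We instead need to control the combined interference of all the labels, although only $d$ of them can vary freely. The resulting separation is polynomial in $q$ at constant $d$, and Theorem 1 extends it to average error. Melkman et al. (2020) study autoencoders with threshold hidden units. Shevchenko et al. (2023) treat sign encoders for Gaussian data, and use the arcsine expansion that also appears in our Lemma 3.

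**Discrepancy and one-bit sensing.** Lemma 3 is a variant of the halfspace discrepancy bound of Alexander (1990) and the eigenvalue bounds for separated points of Ball (1992). Finite differencing is a discrepancy technique from Chazelle et al. (1995). We combine it with general position to control fourth moments, which gives anti-concentration for arbitrary weights. Our exact-width upper bounds use standard tools: tree factorizations, random projection, and orderings with few crossings (Chazelle & Welzl, 1989). The encoder $U^\top$ is the usual averaging estimator of one-bit sensing (Plan & Vershynin, 2013). Goyal et al. (1998) compare linear and consistent reconstruction from quantized frames. Theorem 1 differs in bounding label error for every linear map of moderate rank.

## 5 Discussion

For binary targets, a few predictable factors do not imply a narrow linear autoencoder. In the Gaussian model, width $d$ already achieves nearly all that any moderately compressive linear code can. For balls, exact width follows the size of the boundary rather than the number of parameters. A guarantee that combines exact reconstruction with width comparable to the number of factors must therefore leave the linear model or restrict the targets further.

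These results concern what a model can represent. They are consistent with the stability theorem of Jarrett & van der Schaar (2020), and they do not show that direct joint training harms prediction. The constants are not intended to be informative at the scale of that paper's experiments. Three questions remain open: the logarithmic gaps, the exact exponent in Theorem 3, and whether the error floor persists for encoders with one nonlinear layer.

## Appendix A: Proofs of Theorem 1 and Corollary 1

The argument has three steps. Low rank forces most labels to receive little weight in their own reconstruction. The contribution of the other labels cannot be kept small, whatever their weights. Near a label's decision boundary, that contribution therefore determines the output.

**Lemma 1 (Diagonal Budget).** *If $A\in\mathbb R^{q\times q}$ has rank at most $r$ and rows $A_i$, then $\sum_{i:A_i\neq0}A_{ii}^2/\|A_i\|^2\le r$.*

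*Proof.* Let $P$ be the orthogonal projection onto the row space. Then $|A_{ii}|=|\langle A_i,Pe_i\rangle|\le\|A_i\|\|Pe_i\|$, and $\sum_i\|Pe_i\|^2=\operatorname{tr}P\le r$. ∎

**Lemma 2 (Anti-Concentration).** *Let $q\ge5$, $m\le q$, $\kappa\in(0,1]$ and $L=\log(q/\kappa)$. Let $v_1,\dots,v_m$ be unit vectors, each at distance at least $\kappa$ from the span of any three or fewer of the others. Let $x$ be standard Gaussian. For all $a\in\mathbb R^m$ and $b\in\mathbb R$, the function $f(x)=b+\sum_ja_j\operatorname{sgn}\langle v_j,x\rangle$ satisfies*
$$\Pr\big[|f(x)|\ge\alpha\|a\|\big]\ge\beta,\qquad \alpha=c_1\kappa^{1/2}L^{-3/4},\quad\beta=c_1\kappa L^{-5/2},$$
*where $c_1\in(0,1]$ is absolute.*

*Proof.* We may assume $\|a\|=1$. Put $p=\lceil12L\rceil$ and $\delta=\kappa/p$, and let $g$ be an independent copy of $x$. Define
$$H=2^{-p}\sum_{l=0}^p(-1)^l\binom pl f(x+l\delta g)=\sum_ja_jh_j,$$
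$$h_j=2^{-p}\sum_{l=0}^p(-1)^l\binom pl\operatorname{sgn}\langle v_j,x+l\delta g\rangle .$$
The bias cancels. Also $|h_j|\le1$ and $|H|\le\max_l|f(x+l\delta g)|$. Since $f$ is invariant under positive scaling, each $f(x+l\delta g)$ has the law of $f(x)$. Hence, for every $\tau>0$,
$$\Pr[|f(x)|\ge\tau]\ \ge\ \frac{\Pr[|H|\ge\tau]}{p+1}.\tag{1}$$

*Second moment of $h_j$.* The quantity $\mu=\mathbb Eh_j^2$ does not depend on $j$. The ratio $-\langle v_j,x\rangle/\langle v_j,g\rangle$ is standard Cauchy, with density at least $1/(2\pi)$ on $[0,p\delta]\subseteq[0,1]$. Suppose it lies in $(l\delta,(l+1)\delta)$, where $0\le l<p$. Then the signs defining $h_j$ change exactly once, after index $l$. The identity $\sum_{l'\le l}(-1)^{l'}\binom p{l'}=(-1)^l\binom{p-1}l$ gives $|h_j|=2^{1-p}\binom{p-1}l$. Therefore
$$\mu\ \ge\ \frac\delta{2\pi}\,4^{1-p}\binom{2p-2}{p-1}\ \ge\ \frac{\kappa}{4\pi p^{3/2}}\ \ge\ q^22^{-p}.\tag{2}$$
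The second inequality uses $\binom{2t}t\ge4^t/(2\sqrt t)$. The third follows from $2^{p/2}\ge(q/\kappa)^4\ge4\pi q^2/\kappa$ and $2^{p/2}\ge p^{3/2}$.

*Mixed moments.* Let $Z$ be a product of at most three factors $h_{j'}$, with repetitions allowed and every $j'\ne j$. We claim that
$$|\mathbb E[h_jZ]|\le2^{-p}.\tag{3}$$
Condition on $g$ and on the projection of $x$ onto the span of the corresponding vectors $v_{j'}$. This fixes $Z$, and leaves $\langle v_j,x\rangle$ normal with standard deviation $\sigma\ge\kappa$.

Let $\Phi$ be the normal distribution function and $\gamma$ a standard normal variable. Up to sign, the conditional mean of $h_j$ is $2^{-p}$ times a $p$-th finite difference of $G(t)=2\Phi(t/\sigma)-1$, with step $\delta\langle v_j,g\rangle$. Fourier inversion of the normal density gives
$$\sup|G^{(p)}|\le\sigma^{-p}\sqrt{2/\pi}\;\mathbb E|\gamma|^{p-1}\le\kappa^{-p}p^{p/2}.$$
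A $p$-th difference with step $\eta$ is at most $|\eta|^p\sup|G^{(p)}|$ in absolute value. Since $|Z|\le1$ and $\mathbb E|\gamma|^p\le p^{p/2}$, we obtain
$$|\mathbb E[h_jZ]|\le2^{-p}(\delta/\kappa)^p\,p^{p/2}\,\mathbb E|\gamma|^p\le2^{-p}(\delta p/\kappa)^p=2^{-p}.$$

*Moments of $H$.* By (2), (3) and $\|a\|_1^2\le q$,
$$\mathbb EH^2\ge\mu-q2^{-p}\ge\mu/2 .$$
In the expansion of $\mathbb EH^4$, the terms in which some index appears exactly once contribute at most $2^{-p}\|a\|_1^4\le\mu$. Every other term has the form $a_j^2a_{j'}^2\,\mathbb E[h_j^2h_{j'}^2]$, where the expectation is at most $\mu$. Their coefficients sum to at most $3$. Thus $\mathbb EH^4\le4\mu$, and the Paley–Zygmund inequality yields
$$\Pr[H^2\ge\mu/4]\ \ge\ \frac{(\mathbb EH^2)^2}{4\,\mathbb EH^4}\ \ge\ \frac\mu{64}.$$
Combining this with (1), (2) and $p\le13L$ proves the lemma. ∎

**Proof of Theorem 1.** Take $\alpha,\beta$ from Lemma 2. Let $A$ have rank at most $\alpha^2q/68$, which is a constant multiple of $\kappa q/L^{3/2}$. Write $a^{(i)}$ for row $i$ with its diagonal entry removed.

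If $|A_{ii}|>\alpha\|a^{(i)}\|/4$, then $A_{ii}^2/\|A_i\|^2\ge\alpha^2/17$. By Lemma 1, this happens for at most $q/4$ rows. Together with Assumption 2, this shows that at least $q/2$ labels satisfy both
$$|A_{ii}|\le\frac\alpha4\|a^{(i)}\|\qquad\text{and}\qquad\sum_{j\ne i}\langle u_i,u_j\rangle^2\le\frac{200q}d.\tag{4}$$
Fix such a label and write $a=a^{(i)}$. If $a=0$, its output is constant and is wrong with probability at least $1/2$. Assume from now on that $a\ne0$.

Decompose $x=x'+su_i$, where $x'$ is standard Gaussian in $u_i^\perp$ and $s$ is an independent standard normal variable. For $j\ne i$, write
$$u_j=\rho_ju_i+\sqrt{1-\rho_j^2}\;v_j,$$
with $v_j$ a unit vector in $u_i^\perp$. Assumption 1 gives $\sqrt{1-\rho_j^2}\ge\kappa$. For any set $J$ of at most three indices other than $i$ and $j$, it also gives
$$\operatorname{dist}\big(v_j,\operatorname{span}\{v_l\}_{l\in J}\big)=\frac{\operatorname{dist}\big(u_j,\operatorname{span}(\{u_i\}\cup\{u_l\}_{l\in J})\big)}{\sqrt{1-\rho_j^2}}\ge\kappa .$$
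So Lemma 2 applies to $f(x')=b_i+\sum_{j\ne i}A_{ij}\operatorname{sgn}\langle v_j,x'\rangle$.

Put $t=\alpha\beta\kappa\sqrt{d/q}/116$, which is at most $1$. Whenever $|s|\le t$, we have $y_j=\operatorname{sgn}\langle v_j,x'\rangle$ unless $|\langle v_j,x'\rangle|\le t|\rho_j|/\kappa$. Consequently, for all $|s|\le t$,
$$|(Ay+b)_i-f(x')|\le|A_{ii}|+D(x'),\tag{5}$$
where
$$D(x')=2\sum_{j\ne i}|A_{ij}|\,\mathbf 1\big\{|\langle v_j,x'\rangle|\le t|\rho_j|/\kappa\big\}.$$
The normal density is at most $1/2$. By Cauchy–Schwarz and (4),
$$\mathbb ED\le\frac{2t}\kappa\sum_{j\neq i}|A_{ij}||\rho_j|\le\frac{29\,t}{\kappa}\sqrt{\frac qd}\,\|a\|=\frac{\alpha\beta}4\|a\|.$$
Markov's inequality and Lemma 2 now show that, with probability at least $\beta/2$ over $x'$, both $D(x')<\alpha\|a\|/2$ and $|f(x')|\ge\alpha\|a\|$.

On this event, (4) and (5) force $(Ay+b)_i$ to have the sign of $f(x')$ for every $|s|\le t$. But $y_i=\operatorname{sgn}s$. With probability at least $t/5$, the independent variable $s$ has $|s|\le t$ and the opposite sign. Label $i$ is therefore wrong with probability at least $\beta t/10$.

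Averaging over labels, the error rate is at least
$$\frac{\beta t}{20}=c\,\kappa^{7/2}L^{-23/4}\sqrt{d/q}\ \ge\ c\,\kappa^4L^{-6}\sqrt{d/q}.\qquad∎$$

**Proof of Corollary 1.** The squared distance from a uniform unit vector to a fixed four-dimensional subspace has law $\mathrm{Beta}((d-4)/2,2)$. It is at most $\kappa^2$ with probability at most $(d/2)\kappa^{d-4}$. With $\kappa=q^{-7/(d-4)}$, a union bound shows that Assumption 1 fails with probability at most
$$\frac{q^5}{24}\cdot\frac q2\cdot q^{-7}<0.01 .$$
Since $\mathbb E\langle u_i,u_j\rangle^2=1/d$, Assumption 2 fails with probability at most $0.02$. Note that $L\le8\log q$, and that $\kappa\ge e^{-7}$ when $d\ge4+\log q$.

For the upper bound, we have $(UU^\top y)_i=y_i+\langle u_i,v\rangle$, where $v=\sum_{j\ne i}y_ju_j$. If label $i$ is wrong, then $u_i^\perp$ separates $x$ from $v$. Given $x$ and the other rows, this has probability $\angle(x,v)/\pi$.

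Fix $x$, put $e=x/\|x\|$, and write $v=Te+\xi$ with $\xi\perp e$. Then $T=\sum_{j\ne i}|\langle u_j,e\rangle|$, and $\xi$ is a sum of $q-1$ independent centered vectors of norm at most one. Hence
$$\mathbb ET\ge(q-1)\sqrt{\frac2{\pi d}},\qquad\operatorname{Var}T\le\frac{q-1}d,\qquad\mathbb E\|\xi\|\le\sqrt{q-1}.$$
Chebyshev's inequality gives $\Pr[T<\mathbb ET/2]\le2\pi/(q-1)$. Since $\angle(x,v)=\arctan(\|\xi\|/T)$,
$$\mathbb E\angle(x,v)\le\frac{2\,\mathbb E\|\xi\|}{\mathbb ET}+\frac{\pi^2}{q-1}\le C\sqrt{d/q}.$$
This bounds the error rate averaged over $U$. By Markov's inequality, the error rate is at most $20$ times its mean with probability at least $0.95$. The three failure probabilities sum to less than $0.1$. ∎

## Appendix B: Proof of Theorem 2

For the lower bound, we consider the balls whose boundary passes through a given grid point. Exact reconstruction bounds the interference on all of these balls, so a second-moment estimate suffices. For the upper bound, we represent each mask by its changes along a tree and then project at random.

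**Lemma 3 (Separated Halfspaces).** *Let $v_1,\dots,v_m$ be nonzero vectors in $\mathbb R^D$. Suppose the sine of the angle between any two is at least $\delta\in(0,1]$. For standard Gaussian $g$ and every $a\in\mathbb R^m$,*
$$\mathbb E\Big(\sum_ja_j\operatorname{sgn}\langle v_j,g\rangle\Big)^2\ge\frac{c\,\delta}{\sqrt D}\|a\|^2 .$$

*Proof.* Normalize the vectors. Let $G$ be their Gram matrix and $G^{\circ l}$ its entrywise $l$-th power, which is positive semidefinite. The second-moment matrix of the signs is
$$\frac2\pi\arcsin G=\sum_{l\text{ odd}}c_l\,G^{\circ l},\qquad c_l\ge c\,l^{-3/2},$$
where $\arcsin$ acts entrywise.

Fix $j$ and an integer $t\ge1$. Consider the vectors whose angle with $v_j$ has sine in $[t\delta,(t+1)\delta)$. After changes of sign, they lie within distance $\sqrt2(t+1)\delta$ of $v_j$ and are $\delta$-separated. Comparing volumes, there are at most $(7t)^D$ of them.

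For $l\ge l_0=8D/\delta^2$, each of these vectors contributes an entry of absolute value at most $(1-t^2\delta^2)^{l/2}\le e^{-4Dt^2}$ to row $j$ of $G^{\circ l}$. The off-diagonal absolute row sum is thus at most
$$\sum_{t\ge1}(7te^{-4t^2})^D<1/2 .$$
Hence $G^{\circ l}\succeq I/2$ for all $l\ge l_0$. The sum of $c_l$ over odd $l\ge l_0$ is at least $c/\sqrt{l_0}$, which proves the claim. ∎

**Lower bound.** Suppose label $i$ is correct on every mask. For $j\ne i$, write $p_j-p_i=n\,s_j\omega_j$, where $\|\omega_j\|=1$ and $0<s_j\le\sqrt k$. Define vectors in $\mathbb R^{k+1}$ by
$$v_j=(\omega_j,-s_j),\qquad v_0=(0,1).$$
For $g=(g',g_0)$ with $g_0>0$, the set
$$\{p:\ n\langle g',p-p_i\rangle-g_0\|p-p_i\|^2\ge0\}$$
is a ball with $p_i$ on its boundary. For almost every such $g$, no other grid point is on the boundary, and its mask has $y_j=\operatorname{sgn}\langle v_j,g\rangle$ for $j\ne i$. Shrinking the radius slightly changes only $y_i$.

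Define
$$F(g)=b_i\operatorname{sgn}\langle v_0,g\rangle+\sum_{j\ne i}A_{ij}\operatorname{sgn}\langle v_j,g\rangle .$$
Correctness on the two masks gives $F(g)+A_{ii}>0$ and $F(g)-A_{ii}<0$. Since $F$ is odd, we conclude that
$$|F(g)|<A_{ii}\qquad\text{for almost every } g\in\mathbb R^{k+1}.\tag{6}$$

Next we check separation. By Lagrange's identity, keeping only the minors that involve the last coordinate, distinct grid indices $j,l\ne i$ satisfy
$$\|v_j\|^2\|v_l\|^2-\langle v_j,v_l\rangle^2\ \ge\ \|s_l\omega_j-s_j\omega_l\|^2=\frac{\|p_j-p_l\|^2}{n^2}\ \ge\ \frac1{n^2}.$$
As $\|v_j\|^2\le k+1$, the sine of their angle is at least $\delta=1/((k+1)n)$. The sine of the angle between $v_0$ and $v_j$ is $1/\|v_j\|\ge\delta$.

Lemma 3 and (6) now give $A_{ii}>0$ and $\|A_i\|^2\le Ck^{3/2}n\,A_{ii}^2$. By Lemma 1, at most $Ck^{3/2}nr$ labels have this property. This is the last assertion of the theorem. If all $n^k$ labels have it, then $r\ge ck^{-3/2}n^{k-1}$. ∎

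For the upper bound, place the labels at the leaves of a rooted tree, all at depth $h$. Call a node *mixed* for $y$ if the leaves below it carry both signs.

**Lemma 4 (Tree Codes).** *Suppose each node has at most $\Delta$ children. Suppose every $y\in\mathcal S$ has at most $N_l$ mixed nodes at height $l$, where $N_l\ge1$ and $1\le l\le h$. Then*
$$w(\mathcal S)\le C\,\Gamma^2\log(4q|\mathcal S|),\qquad\Gamma=1+2\sum_{l=1}^h\sqrt{\Delta N_l}.$$

*Proof.* For a node $\nu$, let $c_\nu(y)$ be the mean of $y$ below $\nu$ minus the mean below its parent. At the root, use the overall mean. These quantities are linear in $y$, and $y_i$ is their sum along the path from the root to leaf $i$. Away from the root, $|c_\nu|\le2$, and $c_\nu=0$ unless the parent of $\nu$ is mixed.

Give the root weight $\lambda_\nu=1$, and give each child of a height-$l$ node weight $\lambda_\nu=2\sqrt{\Delta N_l}$. Define vectors indexed by nodes,
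$$Ry=\big(c_\nu(y)/\sqrt{\lambda_\nu}\big)_\nu,\qquad \ell_i=\big(\sqrt{\lambda_\nu}\;\mathbf 1\{\nu\text{ is on the path to }i\}\big)_\nu .$$
Then $\langle\ell_i,Ry\rangle=y_i$ and $\|\ell_i\|^2=\Gamma$, and $\|Ry\|^2\le\Gamma$ for $y\in\mathcal S$.

Let $\Psi$ have $r$ rows and independent $\mathcal N(0,1/r)$ entries. The Johnson–Lindenstrauss inner-product bound states that, for fixed vectors $v,v'$ and $0<\varepsilon\le1/2$,
$$\Pr\big[|\langle\Psi v,\Psi v'\rangle-\langle v,v'\rangle|>\varepsilon\|v\|\|v'\|\big]\le4e^{-r\varepsilon^2/8}.$$
Take $\varepsilon=1/(2\Gamma)$ and $r>32\Gamma^2\log(4q|\mathcal S|)$. By a union bound, some $\Psi$ satisfies $|\langle\Psi\ell_i,\Psi Ry\rangle-y_i|\le1/2$ for all $i$ and all $y\in\mathcal S$. Set $W_e=\Psi R$ and $b=0$, and let the rows of $\Theta$ be the vectors $\Psi\ell_i$. ∎

**Upper bound.** Let $h=\lceil\log_2n\rceil$. Use the tree of dyadic cubes in $\{1,\dots,2^h\}^k$, intersected with the grid, so that $\Delta=2^k$.

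The convex hull $Q$ of a mixed cube at height $l$ contains a boundary point $p$ of the ball. Let $\eta\ne0$ be an outer normal at $p$. Assign to the cube a vector $\sigma\in\{-1,1\}^k$ with $\sigma_a\eta_a\ge0$ for every coordinate $a$.

For an integer $t\ge1$, every point $p'$ of $Q+t2^l\sigma$ has $\sigma_a(p'_a-p_a)\ge1$ for all $a$. Thus $\langle\eta,p'-p\rangle>0$, and the translated cube misses the ball. Each diagonal of cubes in direction $\sigma$ therefore contains at most one mixed cube assigned $\sigma$. There are at most $k\,2^{(h-l)(k-1)}$ such diagonals, so we may take
$$N_l=k\,2^k\,2^{(h-l)(k-1)}.$$
For $k\ge2$, the sum defining $\Gamma$ is geometric, and $\Gamma^2\le C_kn^{k-1}$. Balls in $\mathbb R^k$ have VC dimension $k+1$, so Sauer's lemma gives $|\mathcal B_{n,k}|\le(q+1)^{k+1}$. Lemma 4 completes the proof. ∎

## Appendix C: Proof of Theorem 3

The lower bound follows from Theorem 2 with $k=d-2$. Indeed, $\mathcal B_{n,k}\subseteq\mathcal S(U)$ for the matrix $U$ with rows $(2p_j,1,-\|p_j\|^2)$, because a slight increase in radius removes grid points from a ball's boundary without changing its mask.

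For the upper bound, choose a vector $e$ with $\langle u_j,e\rangle\ne0$ for all $j$. Reversing the signs of some labels does not affect exact width, and rescaling rows by positive numbers does not affect the targets. We may therefore assume $\langle u_j,e\rangle=1$ for all $j$. The rows are now points in an affine space of dimension $D=d-1\ge2$, and each nonconstant target is a partition of these points by a hyperplane.

We use the following theorem of Chazelle & Welzl (1989). Any $q$ points in $\mathbb R^D$, with $D\ge2$, can be ordered so that every hyperplane avoiding them separates at most $s=C_Dq^{1-1/D}$ consecutive pairs.

Build a binary tree of height $\lceil\log_2q\rceil$ on this ordering. Every mixed node contains a separated consecutive pair, so each level has at most $s$ mixed nodes. Thus $\Gamma^2\le Cs\log^2q$ in Lemma 4. Sauer's lemma gives $|\mathcal S(U)|\le(q+1)^d$, and hence
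$$w(\mathcal S(U))\le C_d\,q^{1-1/(d-1)}\log^3q .\qquad∎$$
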